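\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\rMS}{r_{\mathrm{MS}}}
\newcommand{\rMA}{r_{\mathrm{MA}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{All-subset model averaging under correlated designs:
sharp oracle improvement and guarantees for dynamic model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B.~Cui and Yang recently proved that dynamic model averaging (DMA) matches the all-subset averaging oracle of its fitting sample when the design is orthogonal. They asked whether this extends to correlated designs and to full-sample benchmarks. We answer both questions by first determining how much all-subset averaging can gain over selection. With $p$ predictors and condition number at most $\kappa$, the largest ratio of the two oracle risks, allowing one unit of variance in the denominator, is of exact order
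\[
\Lambda=\frac{p\log\{1+(\kappa-1)^2\}}{\log\{1+(\kappa-1)^2p\}}.
\]
The ratio is at most two under orthogonality, but has order $p/\log p$ for each fixed $\kappa>1$. We then show that DMA, with a fixed ratio of validation to fitting observations, has risk below that of the fitting-sample oracle by a constant factor whenever $(\kappa-1)^2s$ is bounded, where $s$ is an effective number of dominant coefficients. Search steps of any size suffice when this index is small; otherwise we use unrestricted steps. The condition is sharp: if the index is allowed to diverge, no estimator has a bounded worst-case risk ratio. For arbitrary conditioning, the ratio of sample sizes needed to attain the order of the oracle risk is of order $\Lambda$. The extension to full-sample benchmarks is false in general.
\end{abstract}

\section{Introduction}

A collection of least-squares fits can be used by choosing one of them, as in model selection (MS), or by forming a convex combination, as in model averaging (MA). Most of the theory of MA measures a procedure against the best fixed combination. This includes asymptotic optimality \cite{hansen} and finite-sample oracle inequalities \cite{bellec,peng26}. Whether that benchmark is worth pursuing, and whether it can be reached, depends on how far it lies below the risk of the best single model.

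For nested models this gap is well understood. Peng and Yang \cite{pengyang} and Xu and Zhang \cite{xuzhang} related it to the decay of the coefficients, and G.~Cui and Yang \cite{gcui} gave necessary and sufficient conditions for it to be substantial. The ratio of the two oracle risks is at most two \cite[Proposition~2]{cui}. For all subsets of an orthogonal design, the same factor follows from the classical comparison of ideal projection and ideal linear shrinkage \cite{dj}. In that setting Peng \cite{peng25} showed that mimicking the all-subset oracle costs a factor of order $\log p$ in the worst case.

Non-nested models in a correlated design behave differently because their biases can offset one another, a possibility discussed in \cite{pengyang}. The closest work to ours is that of B.~Cui and Yang \cite{cui}. They describe three regimes of oracle improvement through quantities computed along a greedy oracle path, under assumptions on that path. They also introduce dynamic model averaging (DMA), which builds its candidates by adding, deleting and replacing predictors. Their Theorem~5.2 states that the risk of DMA is at most $1+o(1)$ times the all-subset oracle risk of the fitting sample. It assumes that the fitting and validation designs are exactly orthogonal, that a positive fraction of the coefficients are at the noise level, and that the validation sample is a sufficiently large multiple of the fitting sample. They leave correlated designs and full-sample benchmarks open. We study three questions.

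\medskip
\noindent\emph{$Q_1$: How large can the gain of all-subset averaging over selection be at a given level of collinearity?}

\noindent\emph{$Q_2$: For which correlated designs and signals does DMA attain the all-subset oracle?}

\noindent\emph{$Q_3$: How much validation data does any procedure need, and can the oracle be computed on the full sample?}
\medskip

For $Q_1$, Theorem~\ref{thm:ratio} gives the worst-case ratio $\Lambda$ up to absolute constants, for every dimension and condition number. The upper bound needs neither assumptions on an oracle path nor the diagonal dominance used in \cite[Theorem~4.4]{cui}. The lower bound comes from a hierarchy of predictors in which each level cancels the bias left by the level below. At any fixed condition number above one, $O(\log p)$ predictors can remove nearly all the bias caused by omitting the rest.

For $Q_2$, Theorem~\ref{thm:main} replaces orthogonality by boundedness of an index $\delta$ that combines collinearity with the number of dominant coefficients. It also replaces the factor $1+o(1)$ by a constant smaller than one. The algorithm, the signal assumption and the round budget are those of \cite[Theorem~5.2]{cui}, which is recovered at $\delta=0$. Theorem~\ref{thm:general} treats arbitrary condition numbers.

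For $Q_3$, Theorem~\ref{thm:lower} shows that the condition on $\delta$ cannot be relaxed and that the sample allocation in Theorem~\ref{thm:general} has the optimal order. These lower bounds hold for all estimators, and they rule out a general full-sample guarantee.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:omit} presents the main tool. Section~\ref{sec:oracle} compares the oracles, Section~\ref{sec:dma} studies DMA, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material that follows the references.

\section{Problem set-up}\label{sec:setup}

Let $Y=\mu+\xi$ with $\mu=\mathcal X\beta$, where $\mathcal X$ is a fixed $n\times p$ matrix, $E\xi=0$ and $E\xi\xi^T=\sigma^2I_n$. The design, $p$ and $\beta$ may depend on $n$. Put
\[
G=\mathcal X^T\mathcal X/n,\qquad \theta=\sqrt n\,\beta/\sigma .
\]
The candidates are all nonempty sets $S\subseteq\{1,\dots,p\}$. Let $P_S$ be the projection onto the corresponding columns. For weights $w$ in the unit simplex, write $P(w)=\sum_Sw_SP_S$. In units of $\sigma^2/n$, the prediction risk of $P(w)Y$ is
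\[
r(w)=\sigma^{-2}\|\{I-P(w)\}\mu\|^2+\tr\{P(w)^2\}.
\]
Let $\rMS$ be its minimum over single models and $\rMA$ its minimum over the simplex, so that $\rMA\le\rMS\le p$. Following \cite{cui}, averaging \emph{improves the risk order} if $\rMA/\rMS\to0$. It gives a \emph{nonvanishing proportional improvement} if $\rMA\asymp\rMS\asymp\rMS-\rMA$.

\begin{assumption}[Spectrum]\label{ass:G}
$I\preceq G\preceq\kappa I$.
\end{assumption}

We write $\ve=\kappa-1$ throughout. Rescaling the columns leaves $r(w)$ unchanged, so Assumption~\ref{ass:G} covers every design of full column rank, with $\kappa$ the condition number of its Gram matrix. The next assumption is the signal condition of \cite[Theorem~5.2]{cui}.

\begin{assumption}[Signal distribution]\label{ass:sig}
For fixed $0<c_\beta\le C_\beta<\infty$ and $0<\pi_0\le1$, the set $J=\{j:c_\beta\le\theta_j^2\le C_\beta\}$ has at least $\pi_0p$ elements.
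\end{assumption}

Our results are stated in terms of
\[
s(v)=1+\sum_{j=1}^p\min\{1,\theta_j^2/v\},\qquad
\delta=\ve\sqrt{s(p)},\qquad
\Lambda=\frac{p\log(1+\ve^2)}{\log(1+\ve^2p)},
\]
with $\Lambda=1$ when $\ve=0$. The quantity $s(p)$ is an effective count of the \emph{dominant} coefficients, whose omission would cost more than the variance of the full model. Note that $\ve\le\delta$ and $s(p)\le1+\min\{p,\|\theta\|^2/p\}$.

We use $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the coordinate vectors. The coordinate projection onto $S$ is $I_S$, and $x_S=I_Sx$. Subvectors and submatrices are padded with zeros when needed. Unnumbered constants $c,C>0$ may change from line to line.

\section{Omission weights and bias cancellation}\label{sec:omit}

The map $L_Sx=G_{SS}^{-1}(Gx)_S$ takes the full-model coefficients to the coefficients of model $S$. For weights $w$, let $L(w)=\sum_Sw_SL_S$ and let $q_j=\sum_{S\not\ni j}w_S$ be the \emph{omission weight} of predictor $j$. Define
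\[
D=\operatorname{diag}(q_1,\dots,q_p),\qquad M=G\{I-L(w)\},\qquad N=M-D .
\]
The squared bias of the average is $\|G^{-1/2}M\theta\|^2$. Under orthogonality $N=0$, and it equals $\|D\theta\|^2$. In general the term $N\theta$ can offset $D\theta$. The following result limits this cancellation.

\begin{proposition}[Limits to cancellation]\label{prop:omit}
Under Assumption~\ref{ass:G}, every $w$ has the following properties.
\begin{enumerate}
\item[(i)] $N$ is symmetric, $0\preceq N\preceq\ve D$, and $\|Ne_j\|\le\ve q_j$ for all $j$.
\item[(ii)] $r(w)\ge\|M\theta\|^2/\kappa+\#\{j:q_j\le1/(2\kappa)\}/4$.
\item[(iii)] $\|Dx_B\|^2\le2(1+2\ve^2)^{|B|}\|M_{BB}x_B\|^2$ for every set $B$ and vector $x$.
\end{enumerate}
\end{proposition}

By (iii), cancellation within a set of predictors reduces the bias by at most an exponential factor in the size of the set. By (ii), every predictor that is rarely omitted adds a fixed amount to the risk. The balance between these two facts determines the largest gain from averaging.

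\section{Oracle risk improvement under correlated designs}\label{sec:oracle}

\subsection{The largest improvement at a given condition number}

We first answer $Q_1$, with no condition on the signal.

\begin{theorem}[Sharp comparison of the two oracles]\label{thm:ratio}
There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:G}, for every $\theta$,
\[
\rMS\le32\,(1+\rMA)\,(1+\ve^2)^{24(1+\rMA)}.
\]
\item[(ii)] Let $\kappa\ge1$ and let $4\le k\le p/2$ be an integer. There are a matrix $G$ satisfying Assumption~\ref{ass:G}, a set $A_0$ with $|A_0|\ge p-k$, and values $\theta_j\ge1$ for $j\notin A_0$, such that for every $\theta_{A_0}\in[1,2]^{A_0}$,
\[
\rMS=p,\qquad \rMA\le k+1+Cp\,(1+\ve^2)^{-ck}.
\]
\item[(iii)] For all $p\ge1$ and $\kappa\ge1$, with the supremum over $\theta$ and over $G$ satisfying Assumption~\ref{ass:G},
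\[
c\Lambda\le\sup\frac{\rMS}{1+\rMA}\le128\Lambda .
\]
\end{enumerate}
\end{theorem}

The unit in the denominator accounts for the absence of the empty model: $G=I$ and $\theta=0$ give $\rMS=1$ and $\rMA=1/p$.

The ratio $\Lambda$ is bounded, as $p\to\infty$, exactly when $\kappa-1=O(p^{-1/2})$. Hence an improvement in risk order with $\rMS\to\infty$ is possible if and only if $(\kappa-1)\sqrt p\to\infty$. In particular, it can occur although $\|G-I\|\to0$. For fixed $\kappa>1$, the averaging oracle can have risk of order $\log p$ while the selection oracle has risk $p$, and part (i) shows that no smaller order is possible. If $\kappa$ grows like a power of $p$, then $\Lambda\asymp p$.

\subsection{Signals for which the oracle risks have the same order}

The construction behind Theorem~\ref{thm:ratio}(ii) uses a few very large coefficients. The next theorem shows that large coefficients are unavoidable when $\kappa$ is bounded.

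\begin{theorem}[Same-order improvement]\label{thm:same}
Suppose that Assumption~\ref{ass:G} holds, and fix $\bar\delta>0$.
\begin{enumerate}
\item[(i)] If $\ve^2s(v)\le\bar\delta^2$ for some $v>0$, then
$\rMS\le1+C(\rMA+\sqrt{v\,\rMA})$, where $C$ depends only on $\bar\delta$.
\item[(ii)] If Assumption~\ref{ass:sig} holds and $\delta\le\bar\delta$, then for all large $p$,
\[
\rMA\asymp\rMS\asymp\rMS-\rMA\asymp p ,
\]
with constants depending only on $\bar\delta,c_\beta,C_\beta,\pi_0$.
\end{enumerate}
\end{theorem}

Taking $v=\rMS$ in (i) gives a necessary condition that refers only to the design and the signal. When $\rMS\to\infty$, averaging can improve the risk order only if $\ve^2s(\rMS)\to\infty$.

\section{Dynamic model averaging under correlated designs}\label{sec:dma}

\subsection{The procedure}

We recall Algorithm~2 of \cite{cui}. The observations are split into a fitting sample $(\mathcal X_F,Y_F)$ of size $n_F$ and a validation sample $(\mathcal X_W,Y_W)$ of size $n_W$. We condition on the split. Fix integers $1\le d_v\le d\le p$, and call $S$ admissible if $1\le|S|\le d$. Every model is fitted by least squares on the fitting sample. The weights on a collection of models minimize the validation sum of squares over the simplex.

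DMA starts from any one admissible model chosen using the fitting sample. In each round, the \emph{proposals} are all admissible sets obtained from a model of positive weight by at most $d_v$ additions and at most $d_v$ deletions. The weights are reoptimized for each proposal. The proposal that lowers the criterion most joins the collection, provided that the reduction is positive. Let $\hat\mu_T$ be the average after $T$ rounds, and put
\[
R(\hat\mu)=E\|\hat\mu-\mathcal X_W\beta\|^2/n_W,\qquad R_T=R(\hat\mu_T).
\]
The benchmark $R_F^*$ is the minimum of $R$ over fixed-weight averages of all $2^p-1$ fits, with no limit on their size.

In this section $\theta=\sqrt{n_F}\,\beta/\sigma$, and Assumption~\ref{ass:G} is imposed on both $G_F=\mathcal X_F^T\mathcal X_F/n_F$ and $G_W=\mathcal X_W^T\mathcal X_W/n_W$. The two matrices need not be equal.

\subsection{All-subset oracle guarantees}

\begin{theorem}[DMA with a fixed sample allocation]\label{thm:main}
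Suppose that the errors are Gaussian, Assumptions~\ref{ass:G} and~\ref{ass:sig} hold, $p\to\infty$, and $\delta\le\bar\delta$ for a fixed $\bar\delta>0$. There are constants $c_d,c_*\in(0,1)$, $c_W>1$ and $\delta_0>0$, depending only on $\bar\delta,c_\beta,C_\beta,\pi_0$, with the following property. Let $d\ge c_dp$, $n_W\ge c_Wn_F$ and
\begin{equation}\label{eq:budget}
\frac{d^2}{Td_v^2}\Bigl(1+\frac{\|\theta\|^2}{p}\Bigr)\longrightarrow0 .
\end{equation}
If either $\delta\le\delta_0$ or $d_v=d$, then
\[
\limsup_{n\to\infty}R_T/R_F^*\le1-c_* .
\]
\end{theorem}

Since $R_F^*$ does not exceed the risk of any single model, DMA also improves on the selection oracle by a nonvanishing proportion. A ratio below one is possible because the weights of DMA depend on the data, whereas those of the oracle are fixed.

Orthogonal designs have $\delta=0$, so every $d_v$ is allowed and we obtain \cite[Theorem~5.2]{cui} with a stronger conclusion. Two further cases are worth noting. If $\|\theta\|^2=O(p)$, the theorem covers every design with bounded condition number, and single-variable steps suffice when $\kappa$ is below a fixed constant greater than one. If $\kappa=1+O(p^{-1/2})$, the coefficients outside $J$ may be arbitrarily large.

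Some requirement on the step size is needed when $\delta$ is a large constant.

\begin{example}[Failure of single-variable steps]\label{ex:local}
Let $p$ be a multiple of four and let $G_F=G_W$ be block diagonal. The first block is $I_{p/2}$, with $\theta_j=1$ on it. Each remaining block $G_0$ and its coefficient vector $\theta^0$ are given by
\[
G_0=\frac12\begin{pmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{pmatrix},
\qquad G_0\theta^0=\sqrt\kappa\,(1,2)^T .
\]
For fixed $\kappa$, the index $\delta$ is bounded. With Gaussian errors, $d=p$, $d_v=1$ and initial model $\{1,\dots,p/2\}$, we have $R_T/R_F^*\ge c\kappa$ for all $T$ and $n_W$, where $c>0$ is absolute.
\end{example}

The next result has no restriction on $\kappa$ or $\delta$, and it does not assume normality.

\begin{theorem}[DMA under arbitrary conditioning]\label{thm:general}
Suppose that Assumptions~\ref{ass:G} and~\ref{ass:sig} hold, $\pi_0c_\beta p\ge1$, and $G_W\succeq\chi G_F$ for some $\chi>0$. If $d_v=d=p$, then for every $T\ge1$,
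\[
\frac{R_T}{R_F^*}\le1+\frac{C\Lambda}{\chi}
\Bigl\{\frac{n_F}{n_W}+\frac{\kappa^2}{T}\Bigl(1+\frac{\|\theta\|^2}{p}\Bigr)\Bigr\},
\]
where $C$ depends only on $c_\beta$ and $\pi_0$.
\end{theorem}

One can always take $\chi=1/\kappa$, and $\chi=1$ when the Gram matrices agree. For fixed $\chi$ and enough rounds, the ratio is bounded if $n_W\gtrsim\Lambda n_F$. It is at most $1+o(1)$ if $n_W/(\Lambda n_F)\to\infty$.

\subsection{Lower bounds and full-sample benchmarks}

Let $\Theta$ be the set of $\theta$ satisfying Assumption~\ref{ass:sig} with $(c_\beta,C_\beta,\pi_0)=(1,4,1/2)$, and let $n=n_F+n_W$.

\begin{theorem}[Lower bounds for all estimators]\label{thm:lower}
Suppose that the errors are Gaussian. There is an absolute constant $c>0$ such that, for every $\kappa\ge1$, each of the following holds for some $G_F=G_W$ satisfying Assumption~\ref{ass:G} and for every estimator $\hat\mu$ based on all $n$ observations.
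\begin{enumerate}
\item[(i)] Given an integer $4\le k\le p/2$,
\[
\sup_{\theta\in\Theta:\ s(p)\le k+5}\frac{R(\hat\mu)}{R_F^*}
\ge c\,\frac{n_F}{n}\min\Bigl\{\frac pk,\ (1+\ve^2)^{ck}\Bigr\}.
\]
\item[(ii)] $\sup_{\theta\in\Theta}R(\hat\mu)/R_F^*\ge c\Lambda n_F/n$.
\end{enumerate}
Both bounds also hold without sample splitting, with $n_F=n$ and with all risks evaluated on the full design.
\end{theorem}

Part (ii) matches the allocation in Theorem~\ref{thm:general}. To compare part (i) with Theorem~\ref{thm:main}, consider all designs satisfying Assumption~\ref{ass:G} and all $\theta\in\Theta$ with $s(p)\le s_n$, where $9\le s_n\le p$ and $p\to\infty$. Suppose that $\ve^2s_n\to\infty$, and put $\eta=\log(1+\ve^2)$. Then $\eta s_n\to\infty$, and the choice
$k=\min\{\lfloor s_n\rfloor-5,\,4+\lfloor\sqrt{p/\eta}\rfloor\}$
makes both terms of the minimum in (i) diverge. Thus \emph{a fixed ratio $n_W/n_F$ suffices to attain the oracle uniformly over this class if and only if $\ve^2s_n$ is bounded.}

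The last assertion of the theorem shows that the full-sample oracle can be out of reach by a factor $p/\log p$ at any fixed $\kappa>1$. Even for $G=I$, a standard Bayes argument excludes the factor $1+o(1)$ when $\pi_0\le1/10$. Fix $\lceil p/10\rceil$ coordinates of $\theta$ at $\sqrt{c_\beta}$, and draw the others independently from $N(0,1)$. The Bayes risk is $0.45p+O(1)$. The prior mean of $\rMA$ is at most $0.411p+O(1)$, because $E\{Z^2/(1+Z^2)\}<0.345$ for $Z\sim N(0,1)$. The worst-case ratio therefore exceeds $1.09$ for large $p$. For unrestricted signals in orthogonal designs, see \cite{peng25}.

\section{Conclusion and discussion}\label{sec:end}

The factor two between selection and all-subset averaging under orthogonality is fragile. A perturbation of the Gram matrix of larger order than $p^{-1/2}$ can make the ratio diverge. The additional gain comes from weights that encode the unknown weak coefficients, and no estimator can reproduce it uniformly. The index $\delta$ identifies when this happens. As long as it is bounded, DMA improves on the fitting-sample oracle with a fixed sample allocation.

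Several questions remain. When $\delta$ is not small, our guarantees use $d_v=d$, so each round examines exponentially many models. Example~\ref{ex:local} rules out $d_v=1$, but we do not know the smallest sufficient step size. Our lower bounds concern the worst design at a given condition number and use coefficients of widely different sizes. It would be useful to have a formula for each individual design. Finally, we have assumed full column rank and have not optimized the constants.

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:omit}}

The first lemma is a resolvent bound of Carleman type \cite{carleman,bandtlow}. We prove the form we need by the usual triangularization argument.

\begin{lemma}\label{lem:res}
Let $D$ be a nonnegative diagonal $a\times a$ matrix, and let $F\succeq0$ satisfy $\|Fe_j\|\le\tau D_{jj}$ for all $j$. Then $\|Dx\|^2\le2(1+2\tau^2)^a\|(D+F)x\|^2$ for all $x$.
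\end{lemma}

\begin{proof}
If $D_{jj}=0$, row and column $j$ of $F$ vanish and can be removed. So assume that $D$ is invertible. The matrix $FD^{-1}$ is similar to $D^{-1/2}FD^{-1/2}\succeq0$. Hence $FD^{-1}=OUO^T$, with $O$ orthogonal and $U$ lower triangular with nonnegative diagonal. The row norms $t_i$ of $U$ satisfy $\sum_it_i^2=\sum_j\|FD^{-1}e_j\|^2\le a\tau^2$.

Put $v=O^TDx$, $y=(I+U)v=O^T(D+F)x$ and $V_i=\sum_{l\le i}v_l^2$. Then $|v_i|\le|y_i|+t_iV_{i-1}^{1/2}$, so $V_i\le(1+2t_i^2)V_{i-1}+2y_i^2$. Therefore $V_a\le2\|y\|^2\prod_i(1+2t_i^2)$, and the arithmetic--geometric mean inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omit}]
For a model $S$ with omitted set $U=S^c$, put $M[U]=G(I-L_S)$. This matrix vanishes outside $U\times U$, where it equals the Schur complement $\{(G^{-1})_{UU}\}^{-1}$. Thus $0\preceq M[U]-I_U\preceq\ve I_U$, and column $j$ of $M[U]-I_U$ has norm at most $\ve1\{j\in U\}$. Averaging over $S$ gives (i).

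In the orthonormal basis $\mathcal XG^{-1/2}/\sqrt n$, the vector $\mu/\sigma$ is $G^{1/2}\theta$ and $P(w)$ is $H=I-G^{-1/2}MG^{-1/2}$. Hence
\begin{equation}\label{eq:risk}
r(w)=\|G^{-1/2}M\theta\|^2+\tr H^2 .
\end{equation}
If $x$ is supported on $A=\{j:q_j\le1/(2\kappa)\}$, then $x^TMx\le\kappa x^TDx\le x^TGx/2$. By the min--max principle, $H$ has at least $|A|$ eigenvalues that are at least $1/2$. This proves (ii). Part (iii) is Lemma~\ref{lem:res} with $F=N_{BB}$.
\end{proof}

The risk $r(S)$ of a single model is $|S|+\theta^TM[S^c]\theta$, so
\begin{equation}\label{eq:single}
|S|+\|\theta_{S^c}\|^2\le r(S)\le|S|+\kappa\|\theta_{S^c}\|^2 .
\end{equation}
Using a singleton in place of $A$ when $A$ is empty, we obtain, for every set $A$,
\begin{equation}\label{eq:ms}
\sum_j\min\{1,\theta_j^2\}\le\rMS\le1+|A|+\kappa\|\theta_{A^c}\|^2 .
\end{equation}

\section{Proofs for Section~\ref{sec:oracle}}

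Write $\eta=\log(1+\ve^2)$ and $\eta_p=\log(1+\ve^2p)$, so that $\Lambda=p\eta/\eta_p$ when $\ve>0$.

\subsection{Proof of Theorem~\ref{thm:ratio}(i)}

Fix $w$ and put $r=r(w)$, $u=M\theta$, $A=\{j:q_j\le1/(2\kappa)\}$, $a=|A|$ and $B=A^c$. Proposition~\ref{prop:omit}(ii) gives $a/4+\|u\|^2/\kappa\le r$. If $B$ is empty, then $\rMS\le p\le4r$. Otherwise $M_{BB}\succeq I/(2\kappa)$, and we define
\[
Z=N_{AB}M_{BB}^{-1},\qquad F=N_{AA}-ZN_{BA}.
\]
The matrix $F$ is a Schur complement of $N+DI_B\succeq0$, so $F\succeq0$. Consequently
\[
ZZ^T\preceq2\kappa N_{AB}M_{BB}^{-1}N_{BA}\preceq2\kappa N_{AA}\preceq\ve I,
\]
and the block row $[I,-Z]$ has norm at most $\sqrt\kappa$. For $j\in A$ we have $Fe_j=[I,-Z]Ne_j$, whose norm is at most $\tau q_j$ with $\tau^2=\kappa\ve^2$. Also $(D_{AA}+F)\theta_A=[I,-Z]u$. Lemma~\ref{lem:res} gives
\[
\|D\theta_A\|^2\le2\kappa(1+2\tau^2)^a\|u\|^2 .
\]
Now $\theta_B=M_{BB}^{-1}(u_B-N_{BA}\theta_A)$, and $\|N\theta_A\|\le\ve\sum_{j\in A}q_j|\theta_j|\le\ve\sqrt a\,\|D\theta_A\|$. Therefore
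\[
\|\theta_B\|^2\le8\kappa^2\{1+2\tau^2a(1+2\tau^2)^a\}\|u\|^2
\le8\kappa^2(1+2\tau^2)^{2a}\|u\|^2 .
\]
By \eqref{eq:ms}, $\rMS\le1+8\kappa^4(1+2\tau^2)^{8r}r$. The claim follows from $\kappa^2\le2(1+\ve^2)$ and $1+2\ve^2+2\ve^3\le(1+\ve^2)^3$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}(ii)}

\emph{Step 1: a cancellation scheme.}
Split the predictors into levels $A_0,A_1,\dots,A_\ell$, with $|A_h|=m\ge2$ for $h\ge1$. Let $\one_h$ be the indicator vector of $A_h$. Let $\Omega$ be a symmetric matrix with blocks $\Omega_{hh'}$, such that $\Omega_{00}=I$ and the eigenvalues of $\Omega$ lie in $[\omega/\kappa,\omega]$ for some $0<\omega\le2$. Then $G=\omega\Omega^{-1}$ satisfies Assumption~\ref{ass:G}, and $M[U]=\omega(\Omega_{UU})^{-1}$.

For $h\ge1$, $i\in A_h$ and $U\subseteq A_{h-1}$, block inversion shows that $M[U\cup\{i\}]e_i$ is a positive multiple of
\[
f_{i,U}=e_i-\Omega_{UU}^{-1}\Omega_{Ui}.
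\]
Let $\mathcal V$ be the convex cone generated by these vectors. Suppose that, for some $\lambda>1$ and $b>0$ with $mb^2\le64p$,
\begin{equation}\label{eq:cone}
\one_h-\lambda\one_{h-1}\in\mathcal V\quad(2\le h\le\ell),\qquad
b\one_1-t\in\mathcal V\quad(t\in[1,2]^{A_0}).
\end{equation}
Multiply the first relation by $b\lambda^{1-h}$, sum over $h$, and add the second. This gives $b\lambda^{1-\ell}\one_\ell-t\in\mathcal V$. Hence there are $c_{i,U}(t)\ge0$ with
\[
\sum_{i,U}c_{i,U}(t)\,M[U\cup\{i\}]e_i=\omega(b\lambda^{1-\ell}\one_\ell-t).
\]
They can be taken bounded in $t$, by choosing them at the vertices of the cube and forming convex combinations.

For a large $K\ge1$, set $\theta_{A_0}=t$ and $\theta_j=K^h$ for $j\in A_h$, $h\ge1$. For $i\in A_h$, give weight $c_{i,U}(t)K^{-h}$ to the model that omits $U\cup\{i\}$. This model is nonempty because $m\ge2$. Give the remaining weight to the model that omits $A_0$, for which $M[A_0]\theta=\omega t$. For $U\subseteq A_{h-1}$ we have $\|\theta_U\|=O(K^{h-1})$. So, as $K\to\infty$ with everything else fixed,
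\[
M\theta\to\omega b\lambda^{1-\ell}\one_\ell,\qquad \tr H^2\to\ell m,
\]
uniformly in $t$. By \eqref{eq:risk}, one sufficiently large $K$ gives, for all $t$,
\begin{equation}\label{eq:cascade}
\rMA\le\ell m+1+256\,p\,\lambda^{-2(\ell-1)} .
\end{equation}
All coordinates of $\theta$ are at least one, so $\rMS=p$ by \eqref{eq:ms}. In the next two steps we construct block tridiagonal matrices $\Omega$ satisfying \eqref{eq:cone}.

\emph{Step 2: the case $1<\kappa\le48^2$.}
Put $\gamma=\ve/(2\kappa+2)$, and let $m$ be the power of two in $[16/\gamma^2,32/\gamma^2)$. Let $\mathsf H$ be the Sylvester--Hadamard matrix of order $m$. Each of its rows has at least $m/2$ entries equal to $+1$. Take $\Omega_{hh}=I$ for all $h$, and $\Omega_{h-1,h}=\gamma\mathsf H/\sqrt m$ for $h\ge2$. With $\nu=\lceil|A_0|/m\rceil$, let $\Omega_{01}$ consist of the first $|A_0|$ rows of $\nu$ stacked copies of $\gamma\mathsf H/\sqrt{\nu m}$. Every off-diagonal block has norm at most $\gamma$, so $\|\Omega-I\|\le2\gamma$. We may take $\omega=1+2\gamma$, since $1-2\gamma=\omega/\kappa$.

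Here $f_{i,U}=e_i-\sum_{j\in U}\Omega_{ji}e_j$. Take convex combinations over $U\subseteq\{j\in A_{h-1}:\Omega_{ji}>0\}$ and sum over $i\in A_h$. This shows that $\one_h-v\in\mathcal V$ whenever $v$ is supported on $A_{h-1}$ and $0\le v_j\le\sum_{i\in A_h}(\Omega_{ji})_+$. The last sum is at least $\gamma\sqrt m/2\ge2$ for $h\ge2$, and at least $2/\sqrt\nu$ for $h=1$. So \eqref{eq:cone} holds with $\lambda=2$ and $b=\sqrt\nu$, where $mb^2\le|A_0|+m\le p$. Moreover, $m\eta\le32\ve^2/\gamma^2=128(\kappa+1)^2\le C$.

\emph{Step 3: the case $\kappa>48^2$.}
Put $m=2$ and $\gamma=\sqrt{3/\kappa}$. Let $u_h=\one_h/\|\one_h\|$ for $h\ge0$, and let $v_h=(1,-1)^T/\sqrt2$ on level $h\ge1$. Take $\Omega_{00}=I$ and
\[
\Omega_{hh}=v_hv_h^T+\gamma^2u_hu_h^T\ \ (h\ge1),\qquad
\Omega_{01}=\tfrac12u_0v_1^T,\qquad
\Omega_{h-1,h}=\tfrac\gamma2u_{h-1}v_h^T\ \ (h\ge2).
\]
The planes spanned by $(u_{h-1},v_h)$ are invariant under $\Omega$. On each of them $\Omega$ acts as
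$\left(\begin{smallmatrix}g^2&g/2\\ g/2&1\end{smallmatrix}\right)$ with $g\in\{\gamma,1\}$. The remaining eigenvalues are $1$ or $\gamma^2$. The spectrum therefore lies in $[\gamma^2/2,3/2]$, and we take $\omega=3/2$.

Write $A_h=\{i,i'\}$ with $(v_h)_i>0$. Then $f_{i',\varnothing}=e_{i'}$. For $h\ge2$ we have $f_{i,A_{h-1}}=e_i-\one_{h-1}/(4\gamma)$. For $h=1$ we have $f_{i,U}=e_i-\sum_{j\in U}e_j/\sqrt{8|A_0|}$. So \eqref{eq:cone} holds with $\lambda=\sqrt{\kappa/48}\ge\kappa^{1/4}$ and $b=\sqrt{32|A_0|}$. Note that $\eta\le2\log\kappa$.

\emph{Step 4: conclusion.}
In both cases $\log\lambda\ge c\,m\eta$. If $k\ge2m$, take $\ell=\lfloor k/m\rfloor$. Then $\ell-1\ge k/(3m)$, and \eqref{eq:cascade} gives the claim. Since $k\ge4$, the only cases left are $\kappa=1$, and $k<2m$ in Step~2. There $\eta k\le C$, so $G=I$ and $A_0=\{1,\dots,p\}$ suffice, because $\rMA\le p$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}(iii)}

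Put $\bar r=1+\rMA$. For $\ve=0$ the upper bound follows from (i), so let $\ve>0$. If $\bar r\ge\eta_p/(48\eta)$, then $\rMS/\bar r\le p/\bar r\le48\Lambda$. Otherwise $\eta<\eta_p/48$, and (i) gives $\rMS/\bar r\le32e^{\eta_p/2}$. This is at most $128\Lambda$, because
\[
\Lambda=\frac{\eta}{e^\eta-1}\int_0^1e^{t\eta_p}\,dt
\ge\tfrac14e^{-\eta+3\eta_p/4}\ge\tfrac14e^{\eta_p/2}.
\]

For the lower bound with $\ve>0$, take $k=\lceil\max\{4,1/c\}\,\eta_p/\eta\rceil$, with $c$ from (ii). Since $\eta_p\ge\eta$, we have $4\le k\le Cp/\Lambda$. Also
\begin{equation}\label{eq:kchoice}
pe^{-c\eta k}\le\frac{p}{1+\ve^2p}\le\frac{\eta_p}{\ve^2}\le\frac p\Lambda .
\end{equation}
If $k\le p/2$, part (ii) gives $\rMS=p$ and $\bar r\le Cp/\Lambda$. If $k>p/2$ or $\ve=0$, then $\Lambda\le C$, and $G=I$, $\theta=(1,\dots,1)^T$ gives a ratio of at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:same}}

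(i) We have $\kappa\le1+\bar\delta$. Put $C_1=\sqrt2e^{\bar\delta^2}$, and let $\theta^{(i)}$ be the restriction of $\theta$ to $\{j:\theta_j^2\le4^iv\}$. Summing a geometric series for each coordinate gives
$\sum_{i\ge0}4^{-i}\|\theta^{(i)}\|^2\le\frac43v\,s(v)$.
Hence some integer $0\le i\le6\bar\delta^2C_1^2$ satisfies
\begin{equation}\label{eq:gap}
\ve\|\theta^{(i)}\|\le2^i\sqrt v/(2C_1).
\end{equation}
Write $\theta'=\theta^{(i)}$ and $B=\{j:\theta_j^2>4^iv\}$. Then $\theta=\theta'+\theta_B$ and $\ve^2|B|\le\bar\delta^2$.

Fix $w$ and put $r=r(w)$. For $j\in B$, Proposition~\ref{prop:omit}(i) and \eqref{eq:gap} give
\[
|(M\theta')_j|=|(N\theta')_j|\le\ve q_j\|\theta'\|\le q_j|\theta_j|/(2C_1).
\]
By Proposition~\ref{prop:omit}(iii),
$\|D\theta_B\|\le C_1\|M_{BB}\theta_B\|\le C_1\|M\theta\|+\|D\theta_B\|/2$.
Thus $\|D\theta_B\|\le C\sqrt r$. Since $\|M\theta_B\|\le(1+\ve|B|^{1/2})\|D\theta_B\|$, we also get $\|M\theta'\|\le C\sqrt r$. Next,
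\[
\|N\theta'\|^2\le\ve\,\theta'^TN\theta'\le\ve\,\theta'^TM\theta'
\le\ve\|\theta'\|\,\|M\theta'\|\le C\sqrt{vr}.
\]
Since $D\theta=D\theta_B+M\theta'-N\theta'$, it follows that $\|D\theta\|^2\le C(r+\sqrt{vr})$. Finally, \eqref{eq:ms} with $A=\{j:q_j\le1/(2\kappa)\}$ gives $\rMS\le1+4r+4\kappa^3\|D\theta\|^2$.

(ii) By \eqref{eq:ms}, $\rMS\ge\pi_0\min\{1,c_\beta\}p$. Part (i) with $v=p$ then gives $\rMA\ge cp$. It remains to bound the gain. Let $S$ attain $\rMS$, and let $b\in[\|\theta_{S^c}\|^2,p]$ be its squared bias.

If $|J\setminus S|\ge|J|/2$, then $b\ge cp$. Moving weight $t$ to the full model gives risk $|S|+t^2(p-|S|)+(1-t)^2b$. The best $t$ gains $b^2/(b+p-|S|)\ge cp$.

Otherwise let $U$ consist of all but one element of $S\cap J$, so that $|U|\ge cp$. Moving weight $t$ to $S\setminus U$ gives risk $b+t^2b'+|S|-|U|+(1-t)^2|U|$. Here $b'=\|(P_S-P_{S\setminus U})\mu\|^2/\sigma^2\le\kappa(1+C_\beta)p$ by \eqref{eq:single}. The best $t$ gains $|U|^2/(|U|+b')\ge cp$. \qed

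\section{Proofs for Section~\ref{sec:dma}}

\subsection{Reduction and deterministic lemmas}

We measure risks in units of $\sigma^2/n_F$. Write $G=G_F$, $\rho=n_W/n_F$ and $\langle u,v\rangle_W=u^TG_Wv$, with norm $\|\cdot\|_W$. Let $x$ and $z$ be the full-model least-squares estimators of $\theta$ from the fitting and validation samples. They are unbiased, with covariances $G^{-1}$ and $G_W^{-1}/\rho$, and they are independent under normality. In particular $E\|x-\theta\|^2\le p$ and $E\|z-\theta\|_W^2=p/\rho$.

Model $S$ has coefficient vector $b_S=L_Sx$. An average $b$ has loss $\|b-\theta\|_W^2$. Up to an additive constant and a positive factor, its validation criterion is $F(b)=\|z-b\|_W^2$. Since $b_S-x_S=G_{SS}^{-1}(G-I)_{SS^c}x_{S^c}$,
\begin{equation}\label{eq:near}
\|b_S-x_S\|\le\ve\|x_{S^c}\| .
\end{equation}

Let $\hat w_t$ and $\hat b_t$ be the weights and the average after $t$ rounds, and put $F_t=F(\hat b_t)$. Optimality of $\hat w_t$ gives
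\begin{equation}\label{eq:kkt}
\langle z-\hat b_t,b_S-\hat b_t\rangle_W=0\quad\text{whenever }\hat w_{t,S}>0 .
\end{equation}
Let $g_t\ge0$ be the maximum of this inner product over all proposals and all models of positive weight. Put $\mathcal D^2=4\|z\|_W^2+4\max_S\|b_S\|_W^2$. The map $L_S$ is an orthogonal projection for the inner product defined by $G$, so $\|b_S\|_W^2\le\kappa x^TGx$. Hence
\begin{equation}\label{eq:diam}
E\mathcal D^2\le8\kappa^2(p+\|\theta\|^2)+4p/\rho .
\end{equation}
The next lemma is the standard conditional-gradient recursion \cite{fw}.

\begin{lemma}\label{lem:fw}
If $K>0$ and $F_t-\bar F\le Kg_t$ for all $t<T$, then $F_T\le\bar F+K^2\mathcal D^2/T$.
\end{lemma}

\begin{proof}
We have $\|z-\hat b_t\|_W\le\mathcal D$ and $\|b_S-\hat b_t\|_W\le\mathcal D$. Moving weight $g_t/\mathcal D^2\le1$ to a model attaining $g_t$ lowers the criterion by at least $g_t^2/\mathcal D^2$, and DMA does at least as well. If $F_T>\bar F$, the positive numbers $h_t=F_t-\bar F$ thus satisfy $h_{t+1}\le h_t-h_t^2/(K\mathcal D)^2$. Hence $1/h_{t+1}\ge1/h_t+1/(K\mathcal D)^2$, and we sum over $t$.
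\end{proof}

Under orthogonality, changes to disjoint groups of predictors have additive effects on the fit. The following bound on the failure of additivity does not depend on the number of groups.

\begin{lemma}\label{lem:add}
Let $\ve\le1/4$. Partition $S\triangle S'$ into sets $B_1,\dots,B_m$, and put $S_k=S\triangle B_k$. Then
\[
\Bigl\|b_{S'}-b_S-\sum_{k=1}^m(b_{S_k}-b_S)\Bigr\|\le7\ve\,(\|x_{S^c}\|+\|x_{S'^c}\|).
\]
\end{lemma}

\begin{proof}
Put $a=\|x_{S^c}\|+\|x_{S'^c}\|$, $\Delta=G-I$, $v_k=b_{S_k}-b_S$ and $v=\sum_kv_k$. Let $Q_k=I_{S_k}-I_S$ and $Q=\sum_kQ_k$, so that $\|Qx\|\le a$. The normal equations read $b_S=I_Sy$ with $y=x+\Delta(x-b_S)$, and likewise $b_{S_k}=I_{S_k}(y-\Delta v_k)$. By \eqref{eq:near}, $\|y-x\|\le5\ve a/4$, and so $\|Qy\|\le21a/16$.

We have $v_k=Q_ky-I_{S_k}\Delta v_k$, whence $\|v_k\|\le\frac43\|Q_ky\|$. Summing the identity over $k$ gives
\[
v=Qy-I_S\Delta v-\sum_kQ_k\Delta v_k .
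\]
The terms of the last sum have disjoint supports, so its norm is at most $\frac43\ve\|Qy\|\le7\ve a/4$. Therefore $\|v-Qx\|\le4\ve a+\ve\|v-Qx\|$, which gives $\|v-Qx\|\le16\ve a/3$. Finally, $\|b_{S'}-b_S-Qx\|\le\ve a$ by \eqref{eq:near}.
\end{proof}

The right side of Lemma~\ref{lem:add} can be very large for an individual model. Its weighted mean, however, is controlled by the loss of the average.

\begin{lemma}\label{lem:mean}
If $\delta\le\bar\delta$, then for all $x$ and $w$,
\[
\ve\sum_Sw_S\|x_{S^c}\|\le C\delta\,\bigl\{\|L(w)x-\theta\|+\|x-\theta\|+\sqrt p\,\bigr\},
\]
where $C$ depends only on $\bar\delta$.
\end{lemma}

\begin{proof}
Let $B=\{j:\theta_j^2>p\}$. Then $\ve^2|B|\le\delta^2$ and $\ve\|x_{B^c}\|\le\delta(\sqrt p+\|x-\theta\|)$. The left side is at most
\[
\ve\sum_{j\in B}q_j|x_j|+\ve\|x_{B^c}\|\le\delta\|Dx_B\|+\ve\|x_{B^c}\| .
\]
Proposition~\ref{prop:omit}(iii) gives $\|Dx_B\|\le C\|M_{BB}x_B\|\le C(\|Mx\|+\ve\|x_{B^c}\|)$. It remains to use $\|Mx\|\le\kappa\|x-L(w)x\|$.
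\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Constants depend only on $\bar\delta,c_\beta,C_\beta,\pi_0$. We assume that $p$ is large and $\rho\ge1$. The risk of the full model is $\tr(G_WG^{-1})\le\kappa p$, and $G_W\succeq G/\kappa$. So Theorem~\ref{thm:same}(ii) gives
\begin{equation}\label{eq:order}
cp\le R_F^*\le\kappa p .
\end{equation}
Steps 1--3 construct an average of admissible models, with weights depending on $x$ and $\theta$, whose risk is at most $R_F^*-cp$. Step~4 shows that DMA competes with it.

\emph{Step 1: many fitted coefficients are too large.}
Let $w^*$ attain $R_F^*$, and put $e=L(w^*)x-\theta$ and $V=E\|e-Ee\|_W^2$. The first-order condition in the direction of the full model gives
\[
R_F^*\le E\langle e,x-\theta\rangle_W\le(V\kappa p)^{1/2}.
\]
Hence $V\ge c_1p$ for some $c_1>0$. Let $y=G(x-\theta)$, $\alpha_S=G_{SS}^{-1}(G_We)_S$ and $\gamma_{S,j}=E(\alpha_{S,j}y_j)$. Since $b_S-Eb_S=G_{SS}^{-1}y_S$,
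\[
\sum_Sw_S^*\sum_{j\in S}\gamma_{S,j}=V\ge c_1p,\qquad
\sum_{j\in S}E\alpha_{S,j}^2\le\kappa^2p,\qquad
\gamma_{S,j}^2\le\kappa E\alpha_{S,j}^2 .
\]
Put $K=4\kappa^{5/2}/c_1$. Call a pair $(S,j)$ with $j\in S$ \emph{good} if $\gamma_{S,j}\ge c_1/4$ and $E\alpha_{S,j}^2\le K^2$. The pairs that violate the first condition contribute at most $c_1p/4$ to $V$. The other pairs that are not good contribute at most $\kappa^{5/2}p/K=c_1p/4$. A good pair has $\gamma_{S,j}\le\sqrt\kappa K$, and so
\[
\sum_Sw_S^*\,\#\{j:(S,j)\text{ is good}\}\ge cp .
\]

Fix a good pair. We have $\operatorname{Var}(y_j)=G_{jj}\in[1,\kappa]$, $\operatorname{Cov}(b_{S,j},y_j)=1$ and $\operatorname{Var}(b_{S,j})\le1$. Gaussian regression on $y_j$ gives
\[
\alpha_{S,j}=\gamma_{S,j}y_j/G_{jj}+\alpha',\qquad
b_{S,j}=Eb_{S,j}+y_j/G_{jj}+b',
\]
where $(\alpha',b')$ is independent of $y_j$, $E\alpha'^2\le K^2$ and $Eb'^2\le1$. With probability at least $1/2$, both $|\alpha'|\le2K$ and $|b'|\le2$. Let $\varsigma$ be the sign of $Eb_{S,j}$, taken as $+1$ at zero. If in addition $\varsigma y_j\ge\kappa\max\{3,4(2K+1)/c_1\}$, then $\varsigma\alpha_{S,j}\ge1$ and $\varsigma b_{S,j}\ge1$. This event has probability at least $c$. Consequently the random sets
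\[
J_S=\{j\in S\setminus\{\min S\}:\ |b_{S,j}|\ge1,\ \alpha_{S,j}\sgn(b_{S,j})\ge1\}
\]
satisfy $\sum_Sw_S^*E|J_S|\ge c_2p$ for some $c_2>0$.

\emph{Step 2: shrinking these coefficients.}
For $\tau>0$, let $\Gamma_S$ be diagonal, with entries $\tau/|b_{S,j}|$ on $J_S$ and zero elsewhere. Put
\[
\tilde b_S=(G_{SS}+\Gamma_S)^{-1}(Gx)_S,\qquad \tilde b=\sum_Sw_S^*\tilde b_S .
\]
A ridge fit with a diagonal penalty is a convex combination of subset fits, as observed by Leamer and Chamberlain \cite{leamer}. Indeed, by the Sherman--Morrison formula, the fit moves along a segment as one penalty increases from $0$ to $\infty$, and at the endpoint that predictor is deleted. By induction, $\tilde b_S$ is a convex combination of the $b_{S\setminus U}$ with $U\subseteq J_S$. These models contain $\min S$. Thus $\tilde b=L(\tilde w)x$ for weights $\tilde w=\tilde w(x)$ on nonempty models.

Let $\varsigma_S$ have entries $\sgn(b_{S,j})$ on $J_S$ and zero elsewhere. Then
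\[
\tilde b_S-b_S=-\tau(G_{SS}+\Gamma_S)^{-1}\varsigma_S,\qquad
\|(G_{SS}+\Gamma_S)^{-1}-G_{SS}^{-1}\|\le\tau .
\]
It follows that $\|\tilde b_S-b_S\|_W^2\le\kappa\tau^2p$ and
$\langle e,\tilde b_S-b_S\rangle_W\le-\tau|J_S|+\tau^2\sqrt{\kappa p}\,\|e\|_W$.
With $\tau=c_2/(3\kappa)$, we obtain, for some $c_3>0$,
\[
E\|\tilde b-\theta\|_W^2\le R_F^*-2\tau c_2p+3\kappa\tau^2p\le R_F^*-2c_3p .
\]

\emph{Step 3: enforcing the size limit.}
Let $c_d=1-\iota$ with $0<\iota\le\pi_0/2$. If $|S|>d$, then $|S\cap J|\ge\pi_0p/2$ and $|S|-d\le\iota p$. Delete from $S$ the set $U$ of the $|S|-d$ elements of $S\cap J$ with smallest $|b_{S,j}|$. In the norm defined by $G$, the vector $b_{S\setminus U}$ is the best approximation to $b_S$ supported on $S\setminus U$. Together with \eqref{eq:near}, this gives
\[
\|b_S-b_{S\setminus U}\|\le\sqrt\kappa\,\|I_Ub_S\|
\le C\sqrt\iota\,\|I_Jb_S\|\le C\sqrt\iota\,(\|x_J\|+\ve\|x_{S^c}\|).
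\]
Apply this deletion to every oversized model in $\tilde w$. We obtain weights $w^\circ=w^\circ(x)$ on admissible models, and we put $b^\circ=L(w^\circ)x$. Since $E\|x_J\|^2\le(C_\beta+1)p$, Lemma~\ref{lem:mean} applied to $\tilde w$ yields $E\|b^\circ-\tilde b\|_W^2\le C\iota p$. Fix $\iota$ so small that
\begin{equation}\label{eq:comp}
E\|b^\circ-\theta\|_W^2\le R_F^*-c_3p .
\end{equation}

\emph{Step 4: the search.}
Let $m=\lceil d/d_v\rceil$ and $u=z-\hat b_t$. Put $\delta'=0$ if $d_v=d$, and $\delta'=\delta$ otherwise. Define
\[
\Xi=p+\|x-\theta\|^2+\|z-\theta\|_W^2+\|b^\circ-\theta\|_W^2,
\]
so that $E\Xi\le Cp$. We claim that, if $\delta_0\le1/4$, then for all $t$,
\begin{equation}\label{eq:gapbound}
F_t-F(b^\circ)\le2\langle u,b^\circ-\hat b_t\rangle_W\le2mg_t+C_2\delta'(F_t+\Xi),
\end{equation}
where $C_2$ does not depend on $\delta_0$. The first inequality is convexity. If $d_v=d$, every admissible set is a proposal, and the second inequality is immediate.

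Otherwise $\ve\le\delta\le1/4$. Take $S$ with $\hat w_{t,S}>0$ and any admissible $S'$. List the elements of $S'\setminus S$ and those of $S\setminus S'$. Let $B_k$ contain the elements in positions $(k-1)d_v+1,\dots,kd_v$ of both lists, for $k\le m$. The numbers $|S\triangle B_k|-|S|$ are all nonnegative or all nonpositive, and they sum to $|S'|-|S|$. Each $S\triangle B_k$ therefore has size between $|S|$ and $|S'|$, so it is a proposal or equals $S$. Lemma~\ref{lem:add} and \eqref{eq:kkt} give
\[
\langle u,b_{S'}-b_S\rangle_W\le mg_t+7\sqrt\kappa\,\|u\|_W\,\ve(\|x_{S^c}\|+\|x_{S'^c}\|).
\]
Average over $S$ with weights $\hat w_t$ and over $S'$ with weights $w^\circ$. Apply Lemma~\ref{lem:mean} to both sets of weights, using $\|\hat b_t-\theta\|\le\|u\|_W+\|z-\theta\|_W$. Since $\|u\|_W^2=F_t$, this proves \eqref{eq:gapbound}.

Require also that $C_2\delta_0\le1/2$. Then Lemma~\ref{lem:fw} applies with $K=4m$ and
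$\bar F=\{F(b^\circ)+C_2\delta'\Xi\}/(1-C_2\delta')$.
By independence, $EF(b^\circ)=E\|b^\circ-\theta\|_W^2+p/\rho$. By \eqref{eq:budget} and \eqref{eq:diam}, $m^2E\mathcal D^2/T=o(p)$. Thus \eqref{eq:comp} gives
\[
EF_T\le R_F^*-c_3p+p/\rho+C\delta'p+o(p).
\]
Since $R_T^{1/2}\le(EF_T)^{1/2}+(p/\rho)^{1/2}$, we conclude that
\[
R_T\le R_F^*-c_3p+C(\delta'+\rho^{-1/2})p+o(p).
\]
Choose $\delta_0$ and $c_W$ so that $C(\delta_0+c_W^{-1/2})\le c_3/2$. By \eqref{eq:order}, the theorem holds with $c_*=c_3/(2+2\bar\delta)$. \qed

\subsection{Verification of Example~\ref{ex:local}}

Call a two-dimensional block \emph{closed} if $(Gx)_j<0<(Gz)_j$ for both of its coordinates. Within the block, the two coordinates of $Gx$ are nonnegatively correlated, as are those of $Gz$. By Slepian's inequality and independence, the block is closed with probability at least $\Phi(-2\sqrt2)^2/4$, where $\Phi$ is the standard normal distribution function. The event $\mathcal E=\{0<x_1<1<z_1\}$ is independent of these blocks and has probability above $1/6$.

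On $\mathcal E$, every admitted model contains predictor $1$ and avoids all closed blocks. To see this by induction, take a proposal $S$ that violates this property and has positive gain. It then receives positive weight after reoptimization. Undo the offending addition or deletion, or both, to obtain $S'$. This set is a proposal or the parent of $S$. Transferring the weight of $S$ to $S'$ strictly lowers $F$, which is a sum over blocks. Indeed, a single predictor $j$ from a closed block has a negative fitted coefficient while $(Gz)_j>0$, and shrinking $x_1$ moves it away from $z_1$. So $S$ does not maximize the gain.

On $\mathcal E$, each closed block thus contributes $(\theta^0)^TG_0\theta^0\ge\kappa/2$ to the loss. Hence $R_T\ge c\kappa p$, whereas $R_F^*\le p$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\bar b$ minimize $F$ over the convex hull of all the $b_S$, and put $h=F_T-F(\bar b)$. Every model is a proposal, so $F_t-F(\bar b)\le2g_t$. Lemma~\ref{lem:fw} gives $h\le4\mathcal D^2/T$. Every $b$ in the hull satisfies $F(b)\ge F(\bar b)+\|b-\bar b\|_W^2$. Apply this to $\hat b_T$ and to the oracle average $b^*=L(w^*)x$. With $\zeta=z-\theta$,
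\begin{align*}
\|\hat b_T-\theta\|_W^2-\|b^*-\theta\|_W^2
&=F_T-F(b^*)+2\langle\zeta,\hat b_T-b^*\rangle_W\\
&\le h-\|\bar b-b^*\|_W^2+2\langle\zeta,\bar b-b^*\rangle_W+2\|\zeta\|_W\sqrt h\\
&\le2h+2\|\zeta\|_W^2 .
\end{align*}
By \eqref{eq:diam}, $R_T\le R_F^*+34p/\rho+64\kappa^2(p+\|\theta\|^2)/T$.

Now $R_F^*\ge\chi\rMA$, where $\rMA$ refers to the fitting sample. If some $w$ had $r(w)<1/4$, then \eqref{eq:risk} would give $\|H\|<1/2$, and hence $\|\theta\|\le\|G^{1/2}\theta\|\le2\|(I-H)G^{1/2}\theta\|<1$. This contradicts $\pi_0c_\beta p\ge1$. So $1+\rMA\le5\rMA$. Theorem~\ref{thm:ratio}(iii) and \eqref{eq:ms} yield $\rMA\ge\pi_0\min\{1,c_\beta\}\,p/(640\Lambda)$, and the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the design and the coefficients from Theorem~\ref{thm:ratio}(ii). Write $t=\theta_{A_0}\in[1,2]^{A_0}$ and $G_{00}=G_{A_0A_0}\succeq I$. Each such $\theta$ belongs to $\Theta$ and has $s(p)\le k+5$. Projecting an estimator onto the affine space of means with $\theta_{A_0^c}$ fixed does not increase its loss. So it suffices to consider estimators $\hat t$ with loss $(\hat t-t)^TG_{00}(\hat t-t)$.

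The Fisher information for $t$ in all $n$ observations is $(n/n_F)G_{00}$. Give the coordinates of $t$ independent priors with density $2\cos^2\{\pi(t_j-3/2)\}$ on $[1,2]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. The van Trees inequality \cite{vantrees,gill} bounds the Bayes mean squared error matrix below by the inverse of the sum of the two information matrices:
\[
E(\hat t-t)(\hat t-t)^T\succeq\{(n/n_F)G_{00}+4\pi^2I\}^{-1}
\succeq(n/n_F+4\pi^2)^{-1}G_{00}^{-1}.
\]
Hence some $t$ has $R(\hat\mu)\ge|A_0|/(n/n_F+4\pi^2)\ge p\,n_F/(82n)$. On the other hand, $R_F^*=\rMA\le k+1+Cp(1+\ve^2)^{-ck}$ for every $t$. This proves (i).

For (ii), use the value of $k$ chosen for \eqref{eq:kchoice}, which gives $R_F^*\le Cp/\Lambda$. If that value exceeds $p/2$, or if $\ve=0$, then $\Lambda\le C$. In that case use $G=I$, $A_0=\{1,\dots,p\}$ and $R_F^*\le p$. The argument is unchanged when $n_F=n$ and the loss is evaluated on the full design. \qed

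\end{document}
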